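\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\tr}{tr}
\newcommand{\R}{\mathbb{R}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\g}{\mathbf{g}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\e}{\mathbf{e}}
\newcommand{\Gs}{\tilde G}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Dimension-Free Regret with Frequent Directions\\ from a Difference of Squares}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Follow-the-Sketchy-Leader (FTSL) is a low-memory version of full-matrix AdaGrad built on frequent directions. Yang, Wan, Wang and Zhang bound its regret by $O(D(\tr(G_T^{1/2})+\sqrt{\rho_{1:T}}))$, where $D$ bounds the norm of the comparator, $G_T$ is the gradient covariance, and $\rho_{1:T}$ is the mass discarded by the sketch. We give a one-page proof that relies on no outside result. All of its matrix analysis comes from factoring $A^2-B^2$. The original proof hides a data-dependent factor, which is infinite as defined. Ours is always finite, and it is bounded independently of $T$ along every run with bounded gradients. It becomes a numerical constant if the decisions are kept in the ball of radius $D$. An example shows that no numerical constant is possible for the unmodified algorithm. The same proof covers the accelerated variant and the one-sided primal-dual matrix variant.
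\end{abstract}

\section{Introduction}

Full-matrix adaptive subgradient methods \citep{duchi} precondition with the square root of $G_t=\sum_{i\le t}\g_i\g_i^\top$, where $\g_i\in\R^d$ is the gradient of round $i$. Their regret adapts to the spectrum of $G_T$, but they store $d^2$ numbers. Frequent directions (FD) \citep{ghashami} replaces $G_t$ by a sketch of size $\tau$, and discards a mass $\rho_t$ in round $t$. \citet{yang25,yang26} combine this sketch with dual averaging in an algorithm called FTSL. Their main result \citep[Theorem~1]{yang26} is the bound
\begin{equation}\label{eq:claim}
R(T)\le O\Big(D\big(\tr(G_T^{1/2})+\sqrt{\rho_{1:T}}\big)\Big)
\end{equation}
on the regret against a comparator of norm at most $D$, where $\rho_{1:T}=\rho_1+\dots+\rho_T$.

Theirs is the only proof we know, and it has two drawbacks. \textit{(i)} Most of the work is done by the outside results listed in Table~\ref{tab}. \textit{(ii)} The $O(\cdot)$ conceals the factor
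\begin{equation}\label{eq:C1}
C_1=\max_{t\le T}\sqrt{1+\|\g_t\|^2/\rho_{1:t-1}}.
\end{equation}
Nothing has been discarded when the first nonzero gradient arrives, so this factor is infinite. Both drawbacks come from measuring $\g_t$ with the inverse of the previous preconditioner. This leads us to ask: \textit{can the bound be proved without estimating that inverse?}

It can. We measure each gradient against the \emph{sum} of two consecutive square roots, as in the scalar identity $a^2-b^2=(a-b)(a+b)$. One number then controls both the new gradient and the growth of the preconditioner. That number is the increment of $\tr(G_t^{1/2})+\sqrt{\rho_{1:t}}$, so the regret telescopes to the right-hand side of \eqref{eq:claim}.

\begin{table}[t]
\centering\small
\caption{Ingredients of the two proofs of \eqref{eq:claim}.}\label{tab}
\medskip
\begin{tabular}{p{0.2\textwidth}p{0.44\textwidth}p{0.26\textwidth}}
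\toprule
\textbf{Task} & \textbf{\citet{yang26}} & \textbf{This work}\\
\midrule
Decompose the regret & Dual-norm bound \citep[Proposition~2]{duchi} & Expand a quadratic\\
Sum the dual norms & Trace inequality \citep[Lemma~10]{duchi}, proved by matrix concavity & Replaced by Lemma~\ref{lem}(c)\\
Compare matrices & Operator monotonicity of the square root and order reversal of the inverse & Lemma~\ref{lem}(a) and (b)\\
Control the sketch & \citet[Remark~11]{feinberg} & $s-\rho\le(s-\rho)_+\le s$\\
\bottomrule
\end{tabular}
\end{table}

Our results are the following.
\begin{enumerate}
\item We prove \eqref{eq:claim} for the published algorithm and learning rate, assuming only convexity. A finite factor $C\le C_1$ takes the place of $C_1$ (Theorems~\ref{thm:main} and~\ref{thm:factor}).
\item Some such factor is necessary. If the $O(\cdot)$ is read as a numerical constant, then \eqref{eq:claim} is false for the published algorithm (Theorem~\ref{thm:lower}). It holds with constant $1+\sqrt2$ once the update is restricted to the ball of radius $D$.
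\item The same argument proves the bounds for two further algorithms of \citet{yang26}, FTFSL and primal-dual S-ASGO (Theorem~\ref{thm:ext}).
\end{enumerate}

\paragraph{Organization.} Section~\ref{sec:related} discusses earlier work and Section~\ref{sec:prelim} fixes the setting. Sections~\ref{sec:vector} and~\ref{sec:ext} state the results. Section~\ref{sec:analysis} proves them, and the whole proof of the main theorem is in Section~\ref{sec:proof}. Section~\ref{sec:conclusion} concludes.

\section{Related Work}\label{sec:related}

We review the closest analyses and identify the ideas that we borrow.

\subsection{Adaptive Subgradient Methods}

The usual analysis of full-matrix AdaGrad rests on the inequality $\sum_t\g_t^\top G_t^{-1/2}\g_t\le2\tr(G_T^{1/2})$ of \citet{duchi}. \citet{gupta} derive it from the be-the-leader lemma on the positive definite cone, and \citet{kwon} uses Klein's trace inequality. \citet{gratton} obtain a related trace inequality by direct algebra. Inserting a shorter proof of this inequality into the analysis of FTSL would leave the other rows of Table~\ref{tab}, and the factor $C_1$, unchanged.

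In dual averaging the preconditioner lags one round behind the gradient. \citet{duchi} compensate with an offset that bounds all gradient norms; see also \citet{mcmahan}. Our inequality \eqref{eq:leader} is the quadratic case of the decomposition behind McMahan's strong FTRL lemma. For scalar step sizes, \citet{orabona} remove the offset by bounding each round in two ways and taking the smaller bound. We borrow that idea. On unbounded domains their bound has an extra term of order $\sqrt T\max_t\|\g_t\|$, and Theorem~\ref{thm:lower} exhibits the same effect. \citet{kovalev} removes the need for a gradient bound in the matrix method of \citet{jiang}. He also charges changes of the regularizer to increments of a trace, but for a different regularizer and without sketching.

\subsection{Matrix Sketching and Matrix Square Roots}

\citet{wan} apply FD to AdaGrad. The discarded mass is added back by \citet{luo}, \citet{chen} and \citet{feinberg}. The last paper proves a mirror descent bound whose sketching term grows with $d$. The facts about FD that we use are known from these works and from \citet{ghashami} and \citet{liberty}.

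The factorization in Lemma~\ref{lem}, and the device of testing it on an eigenvector of $A-B$, are classical \citep{powers,hemmen,bhatia}. Our contribution is to show that they supply all the matrix estimates in the regret bound, including in rounds where the preconditioner is singular.

\section{Preliminaries}\label{sec:prelim}

\textbf{Notation.} We write $\|\cdot\|$ for the Euclidean norm and $\preceq$ for the positive semidefinite order on symmetric matrices. For $H\succeq0$, $\|\x\|_H=\ip{\x}{H\x}^{1/2}$ is a seminorm, and $H^{-1}$ denotes the pseudoinverse. For symmetric $X$, the matrix $X_+$ is obtained by replacing the negative eigenvalues of $X$ with zero.

In round $t$ the learner plays $\x_t$ and receives $\g_t\in\partial f_t(\x_t)$. The regret against $\x^*$ is $R(T)=\sum_{t=1}^T(f_t(\x_t)-f_t(\x^*))$. We put $\overline\g_t=\sum_{i\le t}\g_i$.

\begin{assumption}[Convexity]\label{ass}
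Each $f_t\colon\R^d\to\R$ is convex.
\end{assumption}

\paragraph{Frequent Directions.} Fix $1\le\tau\le d$. FD stores a $d\times\tau$ factor $B_t$ of a matrix $S_t=B_tB_t^\top$. It starts from $S_0=0$ and sets
\begin{equation}\label{eq:fd}
S_t=(S_{t-1}+\g_t\g_t^\top-\rho_tI)_+,
\end{equation}
where $\rho_t\ge0$ is the $\tau$-th largest eigenvalue of $S_{t-1}+\g_t\g_t^\top$.

\paragraph{FTSL.} Let $\eta>0$ and $\epsilon\ge0$, and let $\K$ be $\R^d$ or a closed ball centered at the origin. Put
\[
\Gs_t=S_t+(\epsilon+\rho_{1:t})I,\qquad H_t=\Gs_t^{1/2},\qquad
F_t(\x)=\ip{\overline\g_t}{\x}+\frac1{2\eta}\|\x\|_{H_t}^2 .
\]
The algorithm starts at $\x_1=0$ and takes for $\x_{t+1}$ a minimizer of $F_t$ over $\K$. When $\K=\R^d$ it takes $\x_{t+1}=-\eta H_t^{-1}\overline\g_t$.

The \emph{published} algorithm is the case $\epsilon=0$, $\K=\R^d$. We allow the other cases because they require no change in the proof.

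\section{Regret Bounds for Vector-Valued Decisions}\label{sec:vector}

We first state the bound with an explicit factor, and then determine how large that factor can be.

\subsection{The Main Result}

The lag of the preconditioner in round $t$ is measured by
\[
\kappa_t=\min\{\kappa\ge0: G_t\preceq\kappa^2\Gs_{t-1}\},
\]
with $\kappa_t=\infty$ if there is no such $\kappa$. A round can be expensive only if both the lag and the current decision are large.

\begin{theorem}\label{thm:main}
Let Assumption~\ref{ass} hold, and run FTSL with $\eta=D/\sqrt2$, where $D>0$. For every $\x^*\in\K$ with $\|\x^*\|\le D$,
\[
R(T)\le\frac{1+C}{\sqrt2}\,D\Big(\tr(G_T^{1/2})+\sqrt{\epsilon+\rho_{1:T}}\Big),
\qquad
C=\max_{t\le T}\,\min\Big\{\kappa_t,\ 1+\frac{\|\x_t\|}{\eta}\Big\}.
\]
\end{theorem}

\begin{remark}
For the published algorithm this is \eqref{eq:claim}. The coefficient of $D\tr(G_T^{1/2})$ in the proof of \citet{yang26} is $(1+C_1)/\sqrt2$.
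\end{remark}

\begin{remark}
Each step \eqref{eq:fd} removes $\tau\rho_t$ from the trace, so $\tau\rho_{1:T}\le\tr(G_T)\le\tr(G_T^{1/2})^2$. The term $\sqrt{\rho_{1:T}}$ is therefore at most $\tau^{-1/2}$ times the first term.
\end{remark}

\subsection{The Size of the Factor}

\begin{theorem}\label{thm:factor}
The factor $C$ of Theorem~\ref{thm:main} has the following properties.
\begin{enumerate}
\item[(i)] We have $\kappa_t^2\le1+\|\g_t\|^2/(\epsilon+\rho_{1:t-1})$ whenever the denominator is positive. Hence $C\le C_1$. If $\epsilon>0$ and $\|\g_t\|^2\le\epsilon$ for all $t$, then $C\le\sqrt2$.
\item[(ii)] If $\K$ is the ball of radius $D$, then $C\le1+\sqrt2$.
\item[(iii)] If $\K=\R^d$, then $C\le1+\sqrt{T-1}$.
\item[(iv)] Let $\K=\R^d$, and consider an infinite run whose gradients are not all zero and have norm at most $L$. Let $t_0$ be a round after which the rank of $\Gs_t$ stops growing, and let $\mu$ be the least positive eigenvalue of $\Gs_{t_0}$. Then, for every $T$,
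\[
C\le\max\big\{1+\sqrt{t_0},\ \sqrt{1+L^2/\mu}\big\}.
\]
\end{enumerate}
\end{theorem}

\begin{remark}
By (ii), FTSL on the ball with $\epsilon=0$ satisfies $R(T)\le(1+\sqrt2)D(\tr(G_T^{1/2})+\sqrt{\rho_{1:T}})$, with no condition on the gradients. In (iv), one may take $t_0=\tau$ if the first $\tau$ gradients are linearly independent, because then $\rho_\tau>0$.
\end{remark}

In the worst case, the order of growth in (iii) is attained.

\begin{theorem}\label{thm:lower}
Let $2\le\tau\le d$, $T\ge2$ and $D>0$. There are convex $1$-Lipschitz losses, whose sum has a minimizer $\x^*$ of norm $D$, on which the published FTSL with $\eta=D/\sqrt2$ has
\[
R(T)\ge\frac{\sqrt{T-1}}4\,D\Big(\tr(G_T^{1/2})+\sqrt{\rho_{1:T}}\Big)>0.
\]
\end{theorem}

\section{Regret Bounds for the Accelerated and Matrix-Valued Variants}\label{sec:ext}

Two other algorithms of \citet{yang26} use the same update with a different sketch.

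FTFSL has $\epsilon=0$. It keeps a buffer of $2\tau$ directions and shrinks it only when it is full. The matrix $S_t$ in its preconditioner obeys
\begin{equation}\label{eq:ffd}
S_t=(S_{t-1}-\rho_tI)_++\g_t\g_t^\top .
\end{equation}
Here $\rho_t$ is the $\tau$-th largest eigenvalue of $S_{t-1}$ if the buffer filled in round $t-1$, and $\rho_t=0$ otherwise.

Primal-dual S-ASGO has $\epsilon>0$ and is unconstrained. It is given by the formulas of Section~\ref{sec:prelim} with $\x_t,\g_t\in\R^{m\times n}$ and the Frobenius inner product. Thus $G_t$, which \citet{yang26} call $L_t$, is an $m\times m$ matrix.

\begin{theorem}\label{thm:ext}
Theorems~\ref{thm:main} and~\ref{thm:factor} hold for FTFSL. Theorems~\ref{thm:main} and~\ref{thm:factor}(i) hold for primal-dual S-ASGO, with the Frobenius norm on decisions and the spectral norm on gradients.
\end{theorem}

\begin{remark}
These are Theorems~2 and~7 of \citet{yang26}, who absorb the term in $\epsilon$ into the $O(\cdot)$. Their factor for S-ASGO is $\max_t(1+\|\g_t\|_2^2/\epsilon)$. Our $C$ is at most its square root.
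\end{remark}

\section{Analysis}\label{sec:analysis}

\subsection{Proof of Theorem~\ref{thm:main}}\label{sec:proof}

We need one lemma.

\begin{lemma}[Difference of squares]\label{lem}
Let $A,B\succeq0$ and suppose that $E=A^2-B^2\succeq0$. Then
\begin{enumerate}
\item[(a)] $A-B\succeq0$;
\item[(b)] $A-B\preceq\delta I$ for every $\delta\ge0$ such that $E\preceq\delta(A+B)$;
\item[(c)] $E\preceq\tr(A-B)\,(A+B)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Put $M=A+B$ and $N=A-B$, so that $2E=MN+NM$. Both $A$ and $B$ vanish on $\ker M$, so we may restrict to the range of $M$ and assume $M\succ0$. If $N\vv=\lambda\vv$ with $\vv\ne0$, then $\vv^\top E\vv=\lambda\,\vv^\top M\vv$. This gives (a) and (b). The positive semidefinite matrix $M^{-1/2}EM^{-1/2}$ has trace $\tr(M^{-1}E)=\tr(N)$. It is therefore at most $\tr(N)I$, which gives (c).
\end{proof}

Define
\[
A_t=G_t^{1/2},\qquad r_t=\sqrt{\epsilon+\rho_{1:t}},\qquad W_t=\tr(A_t)+r_t,\qquad\delta_t=W_t-W_{t-1}.
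\]

\paragraph{The preconditioner grows by at most $\delta_t$.}
For $X\succeq0$ and $\rho\ge0$, comparing eigenvalues gives $X-\rho I\preceq(X-\rho I)_+\preceq X$. So \eqref{eq:fd} implies
\begin{equation}\label{eq:sketch}
\g_t\g_t^\top\preceq\Gs_t-\Gs_{t-1}\preceq\g_t\g_t^\top+\rho_tI .
\end{equation}
Summing the left inequality gives $G_t\preceq\Gs_t$. In particular $\overline\g_t$ lies in the range of $H_t$, so $-\eta H_t^{-1}\overline\g_t$ does minimize $F_t$ over $\R^d$. By Lemma~\ref{lem}(a), we have $A_{t-1}\preceq A_t\preceq H_t$ and $r_tI\preceq H_t$. By Lemma~\ref{lem}(c),
\begin{equation}\label{eq:grad}
\g_t\g_t^\top\preceq\tr(A_t-A_{t-1})\,(A_t+A_{t-1}).
\end{equation}
Likewise $\rho_t=(r_t-r_{t-1})(r_t+r_{t-1})$. Inserting these two relations into \eqref{eq:sketch} gives
\[
0\preceq H_t^2-H_{t-1}^2\preceq\delta_t(H_t+H_{t-1}).
\]
Parts (a) and (b) of the lemma now show that $\Delta_t=H_t-H_{t-1}$ satisfies
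\begin{equation}\label{eq:growth}
0\preceq\Delta_t\preceq\delta_tI .
\end{equation}

\paragraph{Each round costs at most $\eta C\delta_t$.}
Let $m_t=F_t(\x_{t+1})=\min_\K F_t$, so that $m_0=0$. Fix $t\ge1$ and put
\[
\vv=\x_t-\x_{t+1},\qquad Q=\|\vv\|_{H_{t-1}}^2+\|\x_{t+1}\|_{\Delta_t}^2 .
\]
Expanding the quadratic $F_{t-1}$ about its minimizer $\x_t$ over $\K$ gives $F_{t-1}(\x_{t+1})\ge m_{t-1}+\frac1{2\eta}\|\vv\|_{H_{t-1}}^2$. Also $m_t=F_{t-1}(\x_{t+1})+\ip{\g_t}{\x_{t+1}}+\frac1{2\eta}\|\x_{t+1}\|_{\Delta_t}^2$. Hence
\begin{equation}\label{eq:leader}
\ip{\g_t}{\x_t}\le m_t-m_{t-1}+\ip{\g_t}{\vv}-\frac Q{2\eta}.
\end{equation}
By \eqref{eq:grad},
\begin{equation}\label{eq:cs}
\ip{\g_t}{\vv}\le\sqrt{\delta_t}\,\|\vv\|_{A_t+A_{t-1}} .
\end{equation}
We bound the right-hand side in two ways. If $\kappa_t<\infty$, then $A_t+A_{t-1}\preceq2\kappa_tH_{t-1}$ by Lemma~\ref{lem}(a), so
\[
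\ip{\g_t}{\vv}\le\sqrt{2\kappa_t\delta_tQ}\le\frac Q{2\eta}+\eta\kappa_t\delta_t .
\]
In every case $A_t+A_{t-1}\preceq2H_{t-1}+\Delta_t$, and \eqref{eq:growth} gives $\|\vv\|_{\Delta_t}\le\|\x_{t+1}\|_{\Delta_t}+\sqrt{\delta_t}\|\x_t\|$. By the triangle inequality in $\R^2$,
\[
\ip{\g_t}{\vv}
\le\sqrt{\delta_t}\Big(2\|\vv\|_{H_{t-1}}^2+\|\vv\|_{\Delta_t}^2\Big)^{1/2}
\le\sqrt{2\delta_tQ}+\delta_t\|\x_t\|
\le\frac Q{2\eta}+\eta\Big(1+\frac{\|\x_t\|}\eta\Big)\delta_t .
\]
Using the smaller bound in \eqref{eq:leader}, we get $\ip{\g_t}{\x_t}\le m_t-m_{t-1}+\eta C\delta_t$.

\paragraph{Summing over the rounds.}
It follows that $\sum_t\ip{\g_t}{\x_t}\le m_T+\eta CW_T\le F_T(\x^*)+\eta CW_T$. Since $H_0=W_0I$, summing \eqref{eq:growth} gives $H_T\preceq W_TI$. By convexity,
\[
R(T)\le\sum_{t=1}^T\ip{\g_t}{\x_t-\x^*}
\le\frac{\|\x^*\|_{H_T}^2}{2\eta}+\eta CW_T
\le\Big(\frac{D^2}{2\eta}+\eta C\Big)W_T
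=\frac{1+C}{\sqrt2}\,DW_T .
\]
This proves the theorem. \qed

\subsection{Proof of Theorem~\ref{thm:factor}}

(i) Since $G_{t-1}\preceq\Gs_{t-1}$ and $r_{t-1}^2I\preceq\Gs_{t-1}$, we have
\[
G_t\preceq\Gs_{t-1}+\|\g_t\|^2I\preceq\big(1+\|\g_t\|^2/r_{t-1}^2\big)\Gs_{t-1}.
\]

(ii) On the ball, $\|\x_t\|/\eta\le\sqrt2$.

(iii) By the Cauchy--Schwarz inequality, $\overline\g_t\overline\g_t^\top\preceq tG_t\preceq tH_t^2$. Multiplying on both sides by $H_t^{-1}$ gives $\|\x_{t+1}\|\le\eta\sqrt t$.

(iv) For $t\le t_0$, use the bound on $\|\x_t\|$ just proved. For $t>t_0$, \eqref{eq:sketch} shows that $\g_t$ lies in the range of $\Gs_t$, which is the range of $\Gs_{t_0}$. Therefore
\[
\g_t\g_t^\top\preceq(L^2/\mu)\Gs_{t_0}\preceq(L^2/\mu)\Gs_{t-1},
\]
and so $\kappa_t^2\le1+L^2/\mu$. \qed

\subsection{Proof of Theorem~\ref{thm:lower}}

Let $k=T-1$ and let $\e$ be a unit vector. Take
\[
f_t(\x)=\frac{\ip{\e}{\x}}{2k}\quad(t\le k),\qquad f_T(\x)=|\ip{\e}{\x}-D| .
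\]
The sum of the losses is minimized at $\x^*=D\e$, where it equals $D/2$.

All gradients are multiples of $\e$ and $\tau\ge2$, so $\rho_t=0$ and $\Gs_t=G_t$ throughout. Hence $\x_{t+1}=-\eta\sqrt t\,\e$ for $t\le k$, and $\g_T=-\e$. The learner's total loss in the first $k$ rounds is at least $-\eta\sqrt k/2$. Its loss in the last round is $\eta\sqrt k+D$. Thus
\[
R(T)\ge\frac{\eta\sqrt k}2=\frac{D\sqrt k}{2\sqrt2}.
\]
The claim follows because $\tr(G_T^{1/2})=\sqrt{1+1/(4k)}\le\sqrt2$. \qed

\subsection{Proof of Theorem~\ref{thm:ext}}

The proofs of Theorems~\ref{thm:main} and~\ref{thm:factor} use the sketch only through $S_0=0$, $S_t\succeq0$, $\rho_t\ge0$ and \eqref{eq:sketch}. For FTFSL, \eqref{eq:sketch} follows from \eqref{eq:ffd} by applying $X-\rho I\preceq(X-\rho I)_+\preceq X$ to $X=S_{t-1}$.

For S-ASGO, $\|\x\|_H=\tr(\x^\top H\x)^{1/2}$ is still a seminorm that increases with $H$. In the proofs of Theorems~\ref{thm:main} and~\ref{thm:factor}(i), only the passage from \eqref{eq:grad} to \eqref{eq:cs} uses that $\g_t$ is a vector. To prove \eqref{eq:cs} for matrices, put $M=A_t+A_{t-1}$. By \eqref{eq:grad}, the columns of $\g_t$ lie in the range of $M$. The Cauchy--Schwarz inequality and the trace identity in the proof of Lemma~\ref{lem} give
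\[
\ip{\g_t}{\vv}^2\le\tr(M^{-1}\g_t\g_t^\top)\,\|\vv\|_M^2=\tr(A_t-A_{t-1})\,\|\vv\|_M^2\le\delta_t\|\vv\|_M^2 ,
\]
as required. \qed

\section{Conclusion and Future Work}\label{sec:conclusion}

The dimension-free regret bound for FTSL follows from one matrix factorization and one telescoping sum. The argument handles singular preconditioners, gives an explicit finite factor, and applies to any sketch with the four properties listed in the last proof. We have not treated the two-sided method FTSL-Shampoo, whose preconditioner is a Kronecker product of fourth roots. It would be interesting to find an equally short proof in that case.

\end{document}
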